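# Learning to Schedule Adversarial Tasks with Bandit Feedback: The Optimal Reward-to-Cost Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that learn to maximize the reward-to-cost ratio of a task stream assume that the stream is stationary. We remove this assumption. Arrivals, rewards and costs are arbitrary, and only the outcome of the chosen decision is observed. The optimal ratio can then only be approximated, and we determine how well.

First, the best approximation factor under bandit feedback is *exactly* the best factor for a scheduler that knows every reward and cost and is ignorant only of future arrivals. Second, let $\gamma$ and $\kappa$ be the ratios of largest to smallest reward and cost. The best factor is $\Theta(\min\{\gamma,\psi\})$, where $\psi\ln(\psi^2/\kappa)=\min\{\kappa,\ln\gamma\}$. As $\kappa\to\infty$, the leading constant is one outside two transition windows. For example, $\gamma=\kappa$ gives $(1+o(1))\sqrt\kappa$, whereas every algorithm that converges on stationary streams has factor $\Omega(\kappa)$. A polynomial-time algorithm attains our upper bound with convergence gap $\tilde O(T^{-1/2})$.

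The main tool is a general reduction. It runs any online algorithm for a monotone vector-valued problem under adversarial bandit feedback, with additive error $\tilde O(\sqrt T)$. As a second application, it gives competitive ratio $O(\log(dT))$ for adversarial bandits with $d$ knapsacks, improving on $O(\log d\cdot\log T)$.

## 1 Introduction

In online task scheduling, a controller processes tasks one after another. It sees the type of a task, selects a decision, and then receives a reward and pays a cost. Its objective is total reward divided by total cost. Xu et al. [1] study this problem when rewards, costs and the arrival distribution are all unknown. Their algorithm DOL-RM has regret $O(T^{3/4})$.

Their motivation is that real workloads fluctuate unpredictably, but their analysis needs i.i.d. arrivals and fixed mean rewards and costs. We ask what can be guaranteed without these conditions.

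The toy system used in [1, 2] shows that the gap can no longer vanish. Type I has one decision, with reward-cost pair $(3,1)$. Type II has a short decision $(1,1)$ and a long decision $(3,2)$. Let the first fifth of the tasks have type II, and let $y$ be the expected fraction of them that receive the long decision. If all remaining tasks have type I, the optimal ratio is $2.6$ and the controller falls short by at least $y/10$. If they have type II, the optimal ratio is $1.5$ and it falls short by at least $(1-y)/20$. Every algorithm therefore has gap at least $1/30$ on one of the two sequences, so the right measure is a competitive ratio.

Two challenges arise. The first is that the value of saving cost depends on tasks that have not arrived, so the controller must hedge. The second is that hedging requires tracking reward and cost separately, including for decisions that are not taken. Confidence bounds do this in a stationary system, but they have no meaning when the means change at every task.

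Our contributions are as follows.

- **Model.** We allow arbitrary sequences of types, rewards and costs, with bandit feedback.
- **Algorithm Design.** We propose VOL-RM (virtual optimistic learning with Robbins-Monro decisions). Its learning module generates a fully visible *virtual* task stream. Up to $\tilde O(\sqrt T)$, every policy does at least as well on the virtual stream as on the real one, and the controller really obtains whatever its decision module obtains virtually. This holds for every decision module.
- **Theoretical Analysis.** We prove that bandit feedback does not change the optimal competitive ratio, and we determine that ratio (Theorem 1). We also show that good stationary performance is incompatible with optimal robustness (Theorem 3).
- **Application.** The reduction (Theorem 2) holds for any number of outcome coordinates. Section 5 applies it to bandits with knapsacks.

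### 1.1 Related Work

**Online Task Scheduling.** Neely [2] obtains optimal convergence rates for i.i.d. tasks with visible rewards and costs, using a Robbins-Monro iteration. Xu et al. [1] add bandit feedback, and Boursier et al. [3] study a related accept-or-reject model. Neely [4] gives an algorithm that is near-optimal on every long interval during which the distribution stays fixed. Such a guarantee does not control the overall ratio (Theorem 3). Mannor and Shimkin [5] show that no-regret learning is impossible in general for repeated games with variable stage duration. They give weaker attainable benchmarks under full observation.

**Cost-Aware Bandits.** For adversarial bandits with $d$ knapsacks, Immorlica et al. [6] prove competitive ratio $O(d\log T)$ and a lower bound $\Omega(\log T)$. Kesselheim and Singla [7] improve the upper bound to $O(\log d\cdot\log T)$ and also treat $\ell_p$ norms of vector costs. These algorithms are designed for their particular objectives. Our reduction treats the online algorithm as a black box, preserves its ratio exactly, and needs no convexity of the objective.

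**Techniques.** Following a virtual sequence obtained from saddle points is the idea behind response-based approachability, due to Bernstein and Shimkin [8] in the full-information setting. Our new observation is that, for one-sided errors, the saddle-point conditions already supply the exploration needed under bandit feedback. The exponential weights and confidence bonus follow [9, 10]. Spending just enough to maintain a ratio, and the escalating inputs in our lower bound, are ideas from one-way trading [11].

## 2 System Model

There are $S$ task types. Type $s$ has a decision set $\mathcal A(s)$ of size at most $K$. The horizon $T$ is known.

**Bandit Model.** An adversary fixes types $S_1,\dots,S_T$ and, for every $t$ and $a\in\mathcal A(S_t)$, a mean reward $r_t(a)$ and a mean cost $c_t(a)$. At task $t$ the controller sees $S_t$ and chooses $a_t$. It then observes only a reward $R_t$ and a cost $C_t$, whose conditional means are $r_t(a_t)$ and $c_t(a_t)$.

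We choose units so that the upper bound on mean rewards and the lower bound on mean costs both equal one. The parameters $\gamma\in[1,\infty]$ and $\kappa\in[1,\infty)$ are known.

**Assumption 1.** $r_t(a)\in[1/\gamma,1]$ and $|R_t-r_t(a_t)|\le1$.

**Assumption 2.** $c_t(a)\in[1,\kappa]$ and $|C_t-c_t(a_t)|\le\kappa$.

With i.i.d. types and means that depend only on $(S_t,a)$, this is the model of [1] with bounded noise.

**Known-Table Model.** In this much easier special case there is no noise, the pair $(r_t(a),c_t(a))$ depends only on $(S_t,a)$, and the controller knows the whole table. Only the future arrivals are unknown.

**Reward-to-Cost Ratio Maximization.** Let $\Pi$ be the set of maps from types to available decisions. The benchmark is

$$\theta^*=\max_{\pi\in\Pi}\frac{\sum_t r_t(\pi(S_t))}{\sum_t c_t(\pi(S_t))}\le1 .$$

In the known-table model, $\theta^*$ equals the best ratio $\tilde\theta$ over all decision sequences. Indeed, the map that maximizes $r-\tilde\theta c$ on each type attains $\tilde\theta$.

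## 3 Algorithm Design

VOL-RM has a learning module and a decision module. The decision module sees only virtual tasks. The learning module creates these tasks and makes the real decisions.

**Virtual Optimistic Learning.** We describe this module for outcomes with $d$ coordinates, where larger is better in each coordinate.

In round $t$ the learner is shown at most $K$ decisions, a recommendation $\pi_t$ from each $\pi$ in a finite class $\Pi$, and closed intervals $J_t(a,i)\subseteq[0,1]$. Hidden means $v_t(a,i)\in J_t(a,i)$ are fixed before it acts. All of these may depend on the past. The learner plays $a_t$ and observes $V_t\in[0,1]^d$, which has conditional mean $v_t(a_t,\cdot)$.

The module produces a virtual table $u_t(a,i)\in J_t(a,i)$. A *decision rule* is any procedure that maps $u_1,\dots,u_t$ to a distribution $x_t$ over the available decisions. We write $u_t(x_t,i)=\sum_a x_t(a)u_t(a,i)$.

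There are two families of weights. The weight $\lambda(i)$ grows when the real outcome lags behind the virtual one in coordinate $i$. The weight $w(\pi,i)$ grows when the virtual tables underrate $\pi$ in coordinate $i$.

> **Algorithm 1: Virtual Optimistic Learning**
>
> **Input:** a decision rule and $\delta\in(0,1]$.
>
> **Initialization:** $\iota=\ln\frac{2d(|\Pi|+1)}{\delta}$, $\ \eta=\min\{\frac12,\sqrt{\iota/(3KT)}\}$, and all weights equal to $1$.
>
> For $t=1,\dots,T$:
>
> 1. **Thresholds.** Set $m(a,i)=\eta+\frac1{\lambda(i)}\sum_{\pi:\pi_t=a}w(\pi,i)$.
> 2. **Virtual table.** Find a saddle point $(p_t,u_t)$ of
> $$\min_p\ \max_{u}\ \sum_{a,i}\lambda(i)\,\big(m(a,i)-p(a)\big)\,u(a,i),$$
> where $p$ is a distribution over decisions and $u(a,i)\in J_t(a,i)$.
> 3. **Virtual decision.** Give $u_t$ to the decision rule and receive $x_t$.
> 4. **Bandit feedback.** Play $a_t\sim p_t$ and observe $V_t$.
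> 5. **Update.** With $q(a,i)=\max\{p_t(a),m(a,i)\}$, set
> $$g_t(a,i)=\frac{\mathbf 1\{a_t=a\}\,(V_t(i)-u_t(a,i))+\eta}{q(a,i)},$$
> $$\lambda(i)\gets\lambda(i)\,e^{\eta(u_t(x_t,i)-V_t(i))},\qquad w(\pi,i)\gets w(\pi,i)\,e^{\eta g_t(\pi_t,i)} .$$

The game in step 2 is bilinear on compact convex sets, so a saddle point exists and can be found by linear programming.

For scheduling we take $d=2$, $\delta=1/T$ and

$$V_t=\Big(\frac{1+R_t}{3},\ \frac{2\kappa-C_t}{3\kappa}\Big).\tag{1}$$

The intervals are the images of $[1/\gamma,1]$ and $[1,\kappa]$. Inverting (1) turns $u_t$ into virtual rewards $\tilde r_t(a)\in[1/\gamma,1]$ and virtual costs $\tilde c_t(a)\in[1,\kappa]$. Each $w(\pi,i)$ is a product over types, so step 1 takes time polynomial in $S$ and $K$.

**Robbins-Monro Based Decision.** Define

$$\Lambda=\min\{\kappa,\ln\gamma\},\qquad \psi\ge\sqrt\kappa\ \text{ the unique root of }\ \psi\ln(\psi^2/\kappa)=\Lambda .\tag{2}$$

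Let $\rho=\psi+\ln(2\kappa)+2$. The rule keeps a price $\theta_t$ and a spending level $b_t$, with $\theta_0=1/(\gamma\kappa)$ and $b_0=\kappa/\rho$.

At task $t$, let $o_t=\min_a\tilde c_t(a)$, and let $\hat a_t$ maximize $\tilde r_t(a)-\theta_{t-1}\tilde c_t(a)$. The reward, excess cost and surplus of $\hat a_t$ are

$$\hat r_t=\tilde r_t(\hat a_t),\qquad e_t=\tilde c_t(\hat a_t)-o_t,\qquad s_t=\hat r_t-\theta_{t-1}e_t .$$

Set

$$f_t=\frac{b_{t-1}s_t}{(\rho-1)\hat r_t},\qquad \theta_t=\theta_{t-1}+\frac{s_t}{T},\qquad b_t=b_{t-1}+\frac{f_te_t}{T},\tag{3}$$

with $f_t=0$ if $\hat r_t=0$. The distribution $x_t$ puts weight $f_t$ on $\hat a_t$, weight $1/\rho$ on a decision of highest reward, and the remaining weight on a cheapest decision.

The price update is a Robbins-Monro step that charges only the avoidable part of the cost. The weight $1/\rho$ insures against a future in which all decisions are expensive.

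If $\gamma$ or $\kappa$ is smaller than $\rho$, VOL-RM uses a simpler rule. It always selects a cheapest decision when $\gamma\le\kappa$, and a decision of highest reward otherwise.

## 4 Theoretical Results

**Competitive Ratio & Convergence Gap.** For a factor $\rho\ge1$, define

$$Gap_\rho(T)=\frac{\theta^*}{\rho}-\frac{\sum_t\mathbb E[R_t]}{\sum_t\mathbb E[C_t]} .$$

An algorithm *attains* $\rho$ on a family of sequences if its worst-case $Gap_\rho(T)$ over the family has $\limsup_{T\to\infty}$ at most zero. A factor is *attainable* in a model if, for every finite instance, some algorithm attains it on all sequences. An instance consists of the types and decision sets and, in the known-table model, the table.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\psi$ be given by (2).*

*(a) A factor is attainable in the bandit model if and only if it is attainable in the known-table model. Let $\rho^*(\gamma,\kappa)$ be the infimum of the attainable factors.*

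*(b) Let $\bar\rho=\min\{\gamma,\ \kappa,\ \psi+\ln(2\kappa)+2\}$. For $T\ge\kappa$, VOL-RM satisfies*

$$Gap_{\bar\rho}(T)\le O\!\left(\kappa\sqrt{\frac{K(S\ln K+\ln 2T)}{T}}\right).$$

*(c) $\rho^*=\Theta(\min\{\gamma,\psi\})$, with absolute constants. If $\kappa\to\infty$ and each of $\gamma/\sqrt\kappa$ and $(\ln\gamma)/\kappa$ tends to $0$ or $\infty$, then $\rho^*=(1+o(1))\min\{\gamma,\psi\}$.*

Part (c) contains four regimes.

| Reward spread | $\rho^*$, up to a factor $1+o(1)$ |
|---|---|
| $\gamma\ll\sqrt\kappa$ | $\gamma$ |
| $\gamma\gg\sqrt\kappa$ and $\ln\gamma\ll\sqrt\kappa$ | $\sqrt\kappa$ |
| $\sqrt\kappa\ll\ln\gamma\ll\kappa$ | $\ln\gamma\,/\,\big(2\ln(\ln\gamma/\sqrt\kappa)\big)$ |
| $\ln\gamma\gg\kappa$, including rewards in $[0,1]$ | $\kappa/\ln\kappa$ |

For $\kappa=1$ and $\gamma=\infty$, the problem contains $S$ separate $K$-armed bandits. The lower bound of [9] then shows that the dependence on $S$, $K$ and $T$ in (b) is optimal up to logarithms.

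Parts (a) and (b) rest on the following reduction.

**Theorem 2.** *Let $\mathcal E=7\sqrt{KT\iota}$. For every decision rule, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $n\le T$, all coordinates $i$ and all $\pi\in\Pi$,*

$$\sum_{t\le n}V_t(i)\ \ge\ \sum_{t\le n}u_t(x_t,i)-\mathcal E,\qquad\quad \sum_{t\le n}u_t(\pi_t,i)\ \ge\ \sum_{t\le n}v_t(\pi_t,i)-\mathcal E .$$

Consider any guarantee that an online algorithm gives on every sequence of visible tables, and that is monotone in the cumulative outcomes. Theorem 2 transfers it to bandit feedback, against $\Pi$, with each sum perturbed by at most $\mathcal E$. The dimension enters only through $\ln d$.

The last result shows why algorithms built for stationary systems cannot be reused.

**Theorem 3.** *Suppose that on every known-table instance a single algorithm attains $\alpha$ on all sequences of one type and attains $\rho$ on all sequences. Then, for every $\epsilon\in(0,1/3)$,*

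$$\rho\ge(1-3\epsilon)\min\{\gamma,\ \epsilon^3\kappa/\alpha\}.$$

A sequence of one type is i.i.d. Hence every algorithm whose gap vanishes under i.i.d. arrivals, as in [1, 2], has $\alpha=1$ and $\rho=\Omega(\min\{\gamma,\kappa\})$. Up to a constant, this is no better than the two simple rules at the end of Section 3.

### 4.1 Proof of Theorem 1

Call a decision rule *$(\rho,\epsilon)$-competitive* if, on every sequence of virtual tables, its total reward $\tilde R$ and total cost $\tilde C$ satisfy $\tilde R/\tilde C\ge\tilde\theta/\rho-\epsilon$. Here $\tilde\theta$ is the best virtual ratio over all decision sequences. We use three lemmas.

**Lemma 1.** *With a $(\rho,\epsilon)$-competitive decision rule, Algorithm 1 satisfies $Gap_\rho(T)\le\epsilon+(12\mathcal E+3)\kappa/T$.*

**Lemma 2.** *For $T\ge\kappa$, the decision rule of VOL-RM is well defined and $(\bar\rho,0)$-competitive.*

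**Lemma 3.** *For each $\epsilon\in(0,1/20]$ there is a constant $M_\epsilon$ with the following property. Let $\kappa\ge\epsilon^{-2}$, and let $\rho$ be attainable in the known-table model. Let $\tau,\mu,h>0$ and an integer $n\ge0$ satisfy $\tau+n\mu/(\kappa-1)\le1-\epsilon$. Suppose that $\gamma\ge M_\epsilon\rho$ and, if $n\ge1$, that $\gamma\ge M_\epsilon\kappa\rho e^{hn}$. Then*

$$\rho^2\ \ge\ (\tau-6\epsilon)\,\kappa\left(1+\frac{(1-e^{-h})\mu}{(1+\mu)\rho}\right)^{n}.$$

**Part (a).** One direction holds because the known-table model is a special case of the bandit model.

For the other, let $\rho$ be attainable with known tables. Fix $K$ and a finite $\epsilon$-net of $[1/\gamma,1]\times[1,\kappa]$ in the maximum norm. Consider the instance whose types are all tables with at most $K$ rows in the net, and take an algorithm that attains $\rho$ on it.

Define a decision rule by rounding each virtual table to the net and letting $x_t$ be the law of that algorithm's $t$th decision on the rounded sequence. This rule is deterministic. On every rounded sequence, its totals equal the algorithm's expected totals. Rounding changes any reward-to-cost ratio by at most $2\epsilon$, so the rule is $(\rho,4\epsilon+o(1))$-competitive. Apply Lemma 1 and let $\epsilon$ tend to zero sufficiently slowly with $T$.

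**Part (b).** Combine Lemmas 1 and 2 with $|\Pi|\le K^S$.

**Part (c).** The upper bounds follow from (b) and $\psi\ge\sqrt\kappa$. For the lower bounds, let $\rho$ be attainable. We may assume $\rho\le\min\{\gamma,\psi\}$, and also $\rho\le\kappa$ because $\kappa$ is attainable. The inequality $2\psi\ln(\psi/\sqrt\kappa)\ge2(\psi-\sqrt\kappa)$ gives $\psi\le\sqrt\kappa+\Lambda/2$. Moreover, for $a,b\in(0,1]$,

$$\rho^2\ge a\kappa e^{b\Lambda/\rho}\quad\Longrightarrow\quad\rho\ge\min\{\sqrt a,b\}\,\psi,\tag{4}$$

because $\rho'=\rho/\min\{\sqrt a,b\}$ then satisfies $\rho'^2\ge\kappa e^{\Lambda/\rho'}$. Write $L_\epsilon=\max\{0,\ln\gamma-\ln(M_\epsilon\kappa^2)\}$.

*Order of magnitude.* Fix $\epsilon=1/20$. If $\kappa<400$ or $\gamma<M_\epsilon\rho$, there is nothing to prove. Otherwise apply Lemma 3 with $\tau=1/2$, $\mu=h=1$ and $n=\lfloor\min\{(\kappa-1)/3,L_\epsilon\}\rfloor$. It gives $\rho^2\ge(\kappa/5)(1+0.3/\rho)^n$. Here $n\ge\Lambda/3-O(\ln\kappa)$ and $\rho\ge\sqrt{\kappa/5}$. So (4) applies with absolute constants $a$ and $b$.

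*Leading constant.* Fix a small $\epsilon$ and let $\kappa\to\infty$. There are three cases.

1. If $\gamma/\sqrt\kappa\to0$, Theorem 3 with $\alpha=\rho\le\gamma$ gives $\rho\ge(1-3\epsilon)\gamma$.
2. If $\gamma/\sqrt\kappa\to\infty$ and $\ln\gamma=o(\kappa)$, then $\rho\le\psi=o(\gamma)$. Apply Lemma 3 with $\tau=1-2\epsilon$, $\mu=1/\epsilon$, $h=\epsilon$ and $n=\lfloor L_\epsilon/\epsilon\rfloor=o(\kappa)$. It gives $\rho=\Omega(\sqrt\kappa)$, so $(\Lambda-\epsilon n)/\rho=o(1)$. Therefore (4) applies with $a,b=1-O(\epsilon)$.
3. If $(\ln\gamma)/\kappa\to\infty$, apply Lemma 3 with $\tau=7\epsilon$, $\mu=\epsilon$, $h=1/\epsilon$ and $n=\lfloor(1-8\epsilon)(\kappa-1)/\epsilon\rfloor$. It gives $\kappa^2\ge\rho^2\ge\epsilon\kappa\exp((1-O(\epsilon))\kappa/\rho)$. Hence $\rho\ge(1-O(\epsilon))\kappa/\ln(\kappa/\epsilon)$, while $\psi=(1+o(1))\kappa/\ln\kappa$.

Letting $\epsilon\to0$ completes the proof. ∎

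### 4.2 Virtual Optimistic Learning Analysis

**Proof of Theorem 2.** If $\eta=1/2$, then $\mathcal E\ge T$ and the claim is trivial. So assume $\eta=\sqrt{\iota/(3KT)}<1/2$.

Fix a round, drop the index $t$, and condition on everything determined before $a_t$ is drawn. Put $z(a,i)=v(a,i)-u(a,i)\in[-1,1]$.

Since $u$ is a best response to $p$, the entry $u(a,i)$ is the top of its interval when $p(a)<m(a,i)$, and the bottom when $p(a)>m(a,i)$. Thus

$$p(a)<m(a,i)\Rightarrow z(a,i)\le0,\qquad p(a)>m(a,i)\Rightarrow z(a,i)\ge0 .\tag{5}$$

In particular, any entry that the virtual table underrates is sampled with probability at least $m(a,i)$. Since $p$ is a best response to $u$, we also have, whatever $x$ the decision rule returns,

$$\sum_i\lambda(i)u(x,i)\le\sum_{a,i}\lambda(i)p(a)u(a,i).\tag{6}$$

*Step 1: the estimates dominate the true errors.* Fix $(a,i)$ and let $X=\mathbf 1\{a_t=a\}(V(i)-u(a,i))/q$. Either $q=p$, or $p<q$ and $z\le0$ by (5). In both cases $\mathbb E X=pz/q\ge z$. Also $\mathbb EX^2\le1/q$, and $|\eta X|\le1$ because $q\ge\eta$.

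The inequality $e^y\le1+y+y^2$ holds for all $y\le3/2$. It gives $\mathbb Ee^{-\eta X}\le\exp(-\eta z+\eta^2/q)$, that is, $\mathbb Ee^{\eta(z-g)}\le1$. Hence $\exp\big(\eta\sum_{t\le n}(z_t-g_t)(\pi_t,i)\big)$ is a nonnegative supermartingale for each $(\pi,i)$. By Ville's inequality and a union bound, with probability at least $1-\delta/2$,

$$\sum_{t\le n}z_t(\pi_t,i)\le\sum_{t\le n}g_t(\pi_t,i)+\frac\iota\eta\qquad\text{for all }n,\pi,i.\tag{7}$$

*Step 2: the weights have small drift.* Let $\Phi=\sum_i\lambda(i)+\sum_{\pi,i}w(\pi,i)$. The policies that recommend $a$ have total weight $\lambda(i)(m(a,i)-\eta)$ in coordinate $i$. Every exponent in the update is at most $1+\eta\le3/2$. So the expected increase of $\Phi$ is at most $\eta D_1+\eta^2D_2$, where

$$D_k=\sum_i\lambda(i)\,\mathbb E\big[(u(x,i)-V(i))^k\big]+\sum_{a,i}\lambda(i)(m(a,i)-\eta)\,\mathbb E\big[g(a,i)^k\big].$$

By (6), suppressing the arguments $(a,i)$,

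$$D_1\le\sum_{a,i}\lambda(i)\left[-pz+\frac{(m-\eta)(pz+\eta)}{q}\right]=\sum_{a,i}\lambda(i)\left[\frac{pz(m-q)}{q}-\frac{\eta pz}{q}+\frac{\eta(m-\eta)}{q}\right].$$

The first term in the last bracket is nonpositive. Indeed, it vanishes unless $p>m$, and then $z\ge0$ by (5). Each of the other two terms is at most $\eta$. So $D_1\le2\eta K\sum_i\lambda(i)$.

Next, $\mathbb Eg^2\le2(p+\eta^2)/q^2\le3/q$ and $m-\eta\le q$. So $D_2\le(1+3K)\sum_i\lambda(i)$. Altogether, the expected new value of $\Phi$ is at most $(1+6K\eta^2)\Phi$.

*Step 3: conclusion.* Initially $\Phi=d(|\Pi|+1)$. By Ville's inequality, with probability at least $1-\delta/2$ we have $\ln\Phi\le\iota+6K\eta^2T$ throughout. Every single weight is at most $\Phi$. Therefore both $\sum_{t\le n}(u_t(x_t,i)-V_t(i))$ and $\sum_{t\le n}g_t(\pi_t,i)$ are at most $\iota/\eta+6K\eta T$. Together with (7), this proves both inequalities, because

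$$2\iota/\eta+6K\eta T=4\sqrt{3KT\iota}\le\mathcal E .\qquad∎$$

**Proof of Lemma 1.** By (1), an error $\mathcal E$ in a coordinate corresponds to $3\mathcal E$ in reward or $3\kappa\mathcal E$ in cost. For any $\theta\in[0,1]$, it therefore changes "total reward minus $\theta$ times total cost" by at most $6\kappa\mathcal E$.

Work on the event of Theorem 2. Apply its second inequality to the optimal policy, whose virtual cost is at least $T$. This gives $\tilde\theta\ge\theta^*-6\kappa\mathcal E/T$. Hence $\tilde R\ge\theta'\tilde C$ for the deterministic number

$$\theta'=\theta^*/\rho-\epsilon-6\kappa\mathcal E/T\le1 .$$

If $\theta'\le0$, the lemma is trivial. Otherwise the first inequality of Theorem 2 gives $\sum_t(R_t-\theta'C_t)\ge-6\kappa\mathcal E$.

The event fails with probability at most $1/T$, and the same sum is always at least $-3\kappa T$. So its expectation is at least $-6\kappa\mathcal E-3\kappa$. Divide by $\sum_t\mathbb E[C_t]\ge T$. ∎

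### 4.3 Robbins-Monro Iteration Analysis

**Proof of Lemma 2.** Let $R^*$ and $C^*$ be the totals of an optimal virtual decision sequence, so that $\tilde\theta=R^*/C^*$. The cheapest-decision rule has reward at least $R^*/\gamma$ and cost at most $C^*$. The highest-reward rule has reward at least $R^*$ and cost at most $\kappa C^*$. It remains to analyze rule (3).

Let $O=\sum_to_t$, so that $T\le O\le C^*$. Comparing $\hat a_t$ with a cheapest decision gives $0\le s_t\le\hat r_t\le1$. Thus $\theta_t$ is nondecreasing. Since $e_t\le\kappa\le T$,

$$\theta_te_t=\theta_{t-1}e_t+s_te_t/T\le\hat r_t .\tag{8}$$

*The weights form a distribution.* If $s_t=0$, then $b_t=b_{t-1}$. Otherwise (3) and (8) give

$$(\rho-1)\ln\frac{b_t}{b_{t-1}}\le\frac{s_te_t}{T\hat r_t}\le\min\Big\{\frac\kappa T,\ \frac{\theta_t-\theta_{t-1}}{\theta_t}\Big\}.$$

Put $\ell=\ln(2\kappa)$. The first bound sums to $\kappa$. For finite $\gamma$, the second sums to at most $\ln(\theta_T/\theta_0)\le\ln(1+\gamma\kappa)\le\ln\gamma+\ell$. Using $\kappa e^{\Lambda/\psi}=\psi^2$ and $e^y\le1/(1-y)$ for $y<1$, we obtain

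$$\rho b_T\le\kappa\exp\Big(\frac{\Lambda+\ell}{\psi+\ell}\Big)\le\psi^2\exp\Big(\frac{\ell}{\psi+\ell}\Big)\le\psi(\psi+\ell)\le(\rho-1)(\rho-2).$$

Hence $f_t\le b_T/(\rho-1)\le1-2/\rho$. The cheapest decision therefore receives weight at least $1/\rho$.

*The final price bounds the optimum.* Every decision $a$ satisfies

$$\tilde r_t(a)-\theta_T(\tilde c_t(a)-o_t)\le\tilde r_t(a)-\theta_{t-1}(\tilde c_t(a)-o_t)\le s_t .$$

Summing along the optimal sequence gives $R^*\le T\theta_T+\theta_T(C^*-O)\le\theta_TC^*$. So $\theta_T\ge\tilde\theta$.

*Reward and cost.* By (3) and (8),

$$T(b_t\theta_t-b_{t-1}\theta_{t-1})=b_{t-1}s_t+f_te_t\theta_t\le\rho f_t\hat r_t .$$

So the weights $f_t$ earn at least $T(b_T\theta_T-b_0\theta_0)/\rho$. The cheapest decisions earn at least $T/(\gamma\rho)\ge Tb_0\theta_0/\rho$. The highest-reward decisions earn at least $R^*/\rho\ge\tilde\theta O/\rho$. Adding the three parts, and counting costs in the same way,

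$$\tilde R\ge\frac{\tilde\theta}{\rho}(O+Tb_T),\qquad \tilde C\le O+\frac{\kappa T}{\rho}+\sum_tf_te_t=O+Tb_T .\qquad∎$$

### 4.4 Lower Bound Analysis

In this section rewards lie in $[1,\gamma]$. Dividing by the largest reward used restores Assumption 1. Numbers of tasks, total rewards and total costs are all divided by $T$, so the whole sequence has *mass* one.

Each construction uses finitely many types and finitely many sequences. We pass to a subsequence of horizons along which the expected mass of every decision in every block converges. The competitive inequalities then hold exactly for the limits. Sequences with a common prefix have the same limits on that prefix.

**Proof of Theorem 3.** Let $\xi=\min\{\gamma,\epsilon^3\kappa/\alpha\}$ and $c=\epsilon^2\kappa$. We may assume $\xi\ge1$, and then $c\ge1$. Type P has decisions $(1,1)$ and $(\xi,c)$. Type H has the single decision $(1,\kappa)$.

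On the all-P sequence, let $y$ be the mass that receives $(\xi,c)$. Since $\theta^*\ge1$, we have $\alpha(1+\xi y)\ge1+(c-1)y\ge cy$. As $\alpha\xi\le\epsilon c$, this gives $\xi y\le\epsilon(1+\xi y)$, and so $1+\xi y\le1/(1-\epsilon)$.

Now replace the last $\epsilon$ mass by type H. The algorithm's ratio is at most $(1+\xi y)/(\epsilon\kappa)$, while $\theta^*\ge(1-\epsilon)\xi/(c+\epsilon\kappa)$. Therefore

$$\rho\ge\frac{(1-\epsilon)^2}{1+\epsilon}\,\xi\ge(1-3\epsilon)\xi .\qquad∎$$

**Proof of Lemma 3.** The adversary presents blocks of tasks, each block with its own type. Each such type has a light decision $(1,1)$ and a heavy decision of cost $\kappa$. The first stage forces the algorithm to spend, the second multiplies its spending, and the third makes all of that spending useless.

*Stage 1.* Let $k=\lceil\epsilon^{-2}\rceil$. Block $i\le k$ has mass $\tau/k\le\epsilon^2$ and heavy reward $\xi_i=\rho\epsilon^{-i}$. Let $y_i$ be the mass of heavy decisions in block $i$.

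After block $i$, the adversary may fill the remaining mass $z\ge\epsilon$ with tasks whose only decision is $(1,\kappa)$. The algorithm's ratio is then at most $(1+\sum_{j\le i}\xi_jy_j)/(\kappa z)$. The policy that is heavy only in block $i$ has reward at least $\xi_i\tau/k$ and cost at most $1+\kappa\tau/k+\kappa z\le(1+2\epsilon)\kappa z$. Hence

$$\frac{\epsilon^i}{\rho}+\sum_{j\le i}\epsilon^{i-j}y_j\ge\frac{\tau}{k(1+2\epsilon)\rho}.$$

Summing over $i$ gives $(\epsilon/\rho+\sum_jy_j)/(1-\epsilon)\ge\tau/((1+2\epsilon)\rho)$, and so $\sum_jy_j\ge(\tau-4\epsilon)/\rho$. Define

$$A_0=1+(\kappa-1)\sum_jy_j\ge\frac{(\tau-4\epsilon)\kappa}{\rho},\qquad G_0=1+\sum_j\xi_jy_j\le2\xi_k .$$

*Stage 2.* Let $\sigma_i=2\xi_k\epsilon^{-1}e^{h(i-1)}$. Block $i\le n$ of this stage has mass $\mu/(\kappa-1)$ and heavy reward $(\kappa-1)\sigma_i$. Let $\Delta_i$ be $\kappa-1$ times the mass of heavy decisions in it. Put $A_i=A_{i-1}+\Delta_i$ and $G_i=G_{i-1}+\sigma_i\Delta_i$.

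After block $i$, the adversary may fill the remaining mass with tasks whose only decision is $(1,1)$. The algorithm then has cost $A_i$ and reward at most $G_i$. The policy that is heavy only in this block has ratio at least $\sigma_i\mu/(1+\mu)$. Hence

$$G_i/\sigma_i\ge\nu A_i,\qquad\text{where }\ \nu=\frac{\mu}{(1+\mu)\rho}.$$

Let $H_i=A_i-G_i/\sigma_{i+1}\le A_i$. Then $H_0\ge A_0-\epsilon\ge(1-\epsilon)A_0$. Since $H_{i-1}=A_i-G_i/\sigma_i$,

$$H_i=H_{i-1}+(1-e^{-h})\frac{G_i}{\sigma_i}\ge\big(1+(1-e^{-h})\nu\big)H_{i-1}.$$

Therefore $A_n\ge(1-\epsilon)A_0\big(1+(1-e^{-h})\nu\big)^n$.

*Stage 3.* Let $X$ be the largest reward used so far. The remaining mass $z\ge\epsilon$ is filled with tasks whose only decision is $(X/\epsilon^2,1)$. The all-light policy has ratio at least $zX/\epsilon^2$. The algorithm has cost $A_n$ and reward at most $X+zX/\epsilon^2\le(1+\epsilon)zX/\epsilon^2$. So $\rho\ge A_n/(1+\epsilon)$. Combining this with the bounds on $A_n$ and $A_0$ gives the claimed inequality.

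Finally, let $M_\epsilon=2\epsilon^{-k-3}$. All rewards used are at most $M_\epsilon\rho$ if $n=0$, and at most $M_\epsilon\kappa\rho e^{hn}$ if $n\ge1$. They therefore lie in $[1,\gamma]$. ∎

## 5 Application to Bandits with Knapsacks

Consider adversarial bandits with knapsacks [6]. There are $K$ arms and $d$ resources, each with budget $B\le T$. Rewards and consumptions lie in $[0,1]$, and a known null arm has zero reward and zero consumption. Let OPT be the largest reward that a fixed mixture of policies from a finite class $\Pi$ collects on a prefix of the rounds while consuming at most $B$ of each resource. A mixture's reward and consumption are averaged over its policies.

**Corollary 4.** *Let $\mathcal E$ be as in Theorem 2 with $d+1$ coordinates, let $\beta=4\ln(dT^2)$, and suppose $B\ge\max\{2\mathcal E,\beta\}$. There is a bandit algorithm that, with probability at least $1-\delta$, respects all budgets and earns at least*

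$$\frac{\mathrm{OPT}-\mathcal E-2}{1+4\beta}-\mathcal E .$$

The ratio is $O(\log d+\log T)$, compared with $O(\log d\cdot\log T)$ in [7].

*Proof.* Run Algorithm 1 on the outcome $(r,1-c_1,\dots,1-c_d)$, with one-point intervals for the null arm. As the decision rule, use the standard exponential prices for online packing [12]. If $L_i$ is the virtual consumption of resource $i$ so far, set $y_i=e^{\beta L_i/B}/(dT)$ and select an arm that maximizes $\tilde r-\sum_iy_i\tilde c_i$.

Comparison with the null arm shows that the selected arm has $\sum_iy_i\tilde c_i\le\tilde r\le1$. Once $L_i\ge B/4$, we have $y_i\ge T$, so each later round adds at most $1/T$ to $L_i$. Thus $L_i\le B/4+2\le B/2$ at all times. By Theorem 2, the real consumption is at most $B/2+\mathcal E\le B$.

Since $\beta\le B$, each round raises $\sum_iy_i$ by at most $2\beta\tilde r/B$. The final prices therefore satisfy $B\sum_iy_i\le1+2\beta\tilde R$, where $\tilde R$ is the total virtual reward.

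By Theorem 2 and linearity, the optimal mixture has virtual reward at least $\mathrm{OPT}-\mathcal E$ on its prefix, and virtual consumption at most $2B$ of each resource. In every round its priced value is at most the virtual reward of the selected arm. Prices never decrease, so with the final prices

$$\mathrm{OPT}-\mathcal E\le\tilde R+2B\sum_iy_i\le(1+4\beta)\tilde R+2 .$$

The real reward is at least $\tilde R-\mathcal E$. ∎

## 6 Conclusion

Without stationarity, the whole long-run loss in online task scheduling comes from not knowing the future arrivals. Unknown and changing rewards and costs, seen only through bandit feedback, add a term of order $\tilde O(T^{-1/2})$. We determined the optimal competitive ratio up to an absolute constant for all reward and cost ranges. Its leading constant remains open in the windows $\gamma\asymp\sqrt\kappa$ and $\ln\gamma\asymp\kappa$, and we do not have a closed form for fixed $\gamma$ and $\kappa$.
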